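# Multiscale Matrix Exponentiated Gradient Updates for Learning Kernels from Distance Bounds in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a kernel matrix from distance measurements when every measurement, large or small, must be fitted to the same relative accuracy. The constraints are upper bounds on single distances and lower bounds on nonnegative combinations of squared distances. The rank of the kernel is not prescribed. Our randomized algorithm either satisfies all constraints to relative error $\varepsilon$ or certifies that they are inconsistent. For $N$ input terms, with upper bounds within a factor $\Delta$ of each other, it uses $s\cdot\mathrm{poly}(\log s/\varepsilon)$ arithmetic operations, where $s=N\lceil\log_2 2\Delta\rceil$. The kernel is found in parallel depth $\mathrm{poly}(\log s/\varepsilon)$. The algorithm boosts a matrix exponentiated gradient update that runs in multiscale coordinates. For fixed $\varepsilon$ and polynomially bounded $\Delta$, it gives $(1+\varepsilon)$-approximations in nearly linear time for the least distortion Euclidean embedding of a distance table, maximum variance unfolding and the fastest mixing Markov process. For the path metric of a graph with $n$ vertices, $m$ edges and polynomially bounded $\Delta$, a constant factor approximation to the least distortion takes time $O(mn^\delta)$ for any fixed $\delta>0$.

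## 1 Introduction

Information about a set of objects often comes as distances between some of the pairs. To use it in a kernel method, one has to find a positive semidefinite matrix that reproduces these distances. Tsuda, Rätsch and Warmuth [25] introduced the *Matrix Exponentiated Gradient* (MEG) update and *DefiniteBoost*, and applied both to this task. The same semidefinite program underlies Euclidean distance matrix completion [1], least distortion embedding [16] and maximum variance unfolding [26]. Its dual includes the fastest mixing Markov process on a graph [23].

The guarantees of [25] are additive and refer to a kernel of trace one. A distance, however, is informative only if its *relative* error is small. For $n$ equally spaced points on a line, a relative error $\varepsilon$ between neighbors is an additive error of order $\varepsilon/n^3$ after this normalization. The resulting bound on the number of updates is polynomial in $n$. Interior point methods reach high accuracy, but work with dense matrices. For $m$ constraints, the time bound of [13] exceeds $mn^{2.5}$ (see [22] for recent progress).

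Relative accuracy in polylogarithmically many iterations is known for *packing* semidefinite programs [10, 18, 2]. Upper bounds on distances lead to *covering* programs instead. A solver for general covering and mixed programs was announced in [11], but the current version of that paper reports an error in the iteration bound (see also [17, Section 5.5.2]). Fast multiplicative methods exist when the packing and covering matrices coincide [12], and for fitting vector labels under upper bounds alone [28]. To our knowledge, no algorithm with nearly linear time or polylogarithmic depth was known for fitting distance bounds to relative accuracy.

In this paper we give an algorithm, *MultiscaleBoost*, that achieves both (Theorem 4.1). The upper bounds must concern single pairs, and the time grows nearly linearly with the logarithm of their range. When this range is polynomial, we obtain the following consequences.

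- Any metric on $n$ points can be embedded in Euclidean space with distortion within a factor $1+\varepsilon$ of the optimum, in time $n^2\,\mathrm{poly}(\log n/\varepsilon)$.
- A covering program whose covering matrices are the edges of a connected graph can be solved to relative accuracy $\varepsilon$ with polylogarithmically many multiplications by its target matrix and nearly linear additional time.
- The path metric of a graph can be embedded within a constant factor of the optimal distortion in time $O(mn^\delta)$, where the constant depends on $\delta$. Approximating the distortion within a factor $1.002$ requires essentially quadratic time under the Strong Exponential Time Hypothesis.

The main idea is to change the parameter that is learned. We write the kernel as $\mathbf W=\mathbf R^\top\mathbf G\mathbf R$, where $\mathbf R$ records the position of each object at all scales. Every feasible set of distances comes from some $\mathbf G$ with diagonal at most one. Conversely, no such $\mathbf G$ exceeds any upper bound by more than a polylogarithmic factor. These matrices can therefore serve as bounded weak hypotheses, and the MEG update finds a good one quickly.

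The ingredients have their own history. The matrix $\mathbf R$ is a variant of the oblivious routing preconditioners developed for minimum cost flow by Sherman [21], Li [15], and Andoni, Stein and Zhong [3]. The use of matrix exponentials under diagonal constraints follows [4, 6, 14], and the outer loop is the usual multiplicative weights method [19, 9]. Our contribution is the reduction of the semidefinite problem to these tools, and its consequences.

## 2 Distance Constraints and Multiscale Coordinates

For objects $a,b\in\{1,\dots,n\}$, let $\mathbf X_{ab}=(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^\top$. If $\mathbf W$ is the Gram matrix of points $\mathbf x_1,\dots,\mathbf x_n$, then $\mathrm{tr}(\mathbf W\mathbf X_{ab})=\|\mathbf x_a-\mathbf x_b\|^2$.

We are given a connected graph on $n\ge2$ objects, with edge set $E$ and lengths $u_e>0$. We are also given matrices $\mathbf L_1,\dots,\mathbf L_J$, each listed as a nonempty positive combination of matrices $\mathbf X_{ab}$. The task is to find $\mathbf W\succeq0$ such that

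$$\mathrm{tr}(\mathbf W\mathbf X_e)\le u_e^2\quad(e\in E),\qquad \mathrm{tr}(\mathbf W\mathbf L_j)\ge1\quad(j=1,\dots,J).\tag{1}$$

A measurement $l\le\|\mathbf x_a-\mathbf x_b\|\le u$ contributes an edge of length $u$ and the matrix $\mathbf X_{ab}/l^2$. A *certificate of infeasibility* consists of weights $w_e,v_j\ge0$ with

$$\sum_e w_e\mathbf X_e\succeq\sum_j v_j\mathbf L_j,\qquad \sum_e w_eu_e^2<\sum_j v_j.\tag{2}$$

Taking the trace against $\mathbf W$ shows that (1) and (2) cannot both hold.

We scale the problem so that $\min_e u_e=1$, put $\Delta=\max_e u_e$, and write $\rho$ for the shortest path metric. Let $N$ be $n+|E|$ plus the number of terms in all the $\mathbf L_j$, and let $s=N\lceil\log_22\Delta\rceil$. "Polylog" means $(\log s)^{O(1)}$, and "with high probability" means with probability at least $1-s^{-c}$ for any fixed $c$. We count real arithmetic operations, including floors, square roots, exponentials and random samples.

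We use two published results.

**(A) Coarse embeddings [5, 16, 3].** Consider a connected graph with $m\le s$ edges, nonnegative integer lengths at most $s^{O(1)}$, and path distances $\rho'$. With $m\cdot$polylog work and polylog depth, one can compute vectors $\mathbf y_a\in\mathbb R^k$ such that, with high probability,

$$\|\mathbf y_a-\mathbf y_b\|_1\le\rho'(a,b)\le\beta\|\mathbf y_a-\mathbf y_b\|_\infty\quad\text{for all }a,b.$$

Here $k$ and $\beta$ are polylog integers that do not depend on the lengths. This is Bourgain's embedding into $\ell_1$, in the parallel form of [3], after edges of length zero are contracted. Passing to $\ell_\infty$ costs a factor $k$. The success probability is raised by concatenating independent copies, each scaled so that it expands no edge, and normalizing.

**(B) Tree covers [24].** For an integer $q\ge1$, a connected weighted graph with $m$ edges can be processed in expected time $O(qmn^{1/q}\log n)$ into a family of subtrees of total size $O(qn^{1+1/q})$. Given $a,b$, one finds in time $O(q)$ an estimate between $\rho(a,b)$ and $(2q-1)\rho(a,b)$, and a tree that joins $a$ to $b$ by a path no longer than this estimate.

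Put $\kappa=2\lceil\log_2n\rceil$. With $q=\kappa/2$, (B) supplies paths of length at most $\kappa\rho(a,b)$ after nearly linear preprocessing.

**Lemma 2.1** *With $s\cdot$polylog work and polylog depth, one can construct $r\times n$ matrices $\mathbf R$ and $\mathbf S$, with $r\le s\cdot$polylog and at most $\log(2\Delta)\cdot$polylog nonzero entries in each column of $\mathbf R$. Write $\mathbf f_{ab}=\mathbf R(\mathbf e_a-\mathbf e_b)$. For a known polylog number $\alpha\ge1$, the following hold with high probability.*

1. *Row $\ell$ of $\mathbf S$ is $(\mathbf e_{c_\ell}-\mathbf e_{c'_\ell})^\top/d_\ell$, where $d_\ell>0$ and $\kappa\rho(c_\ell,c'_\ell)\le d_\ell$.*
2. *$\mathbf S^\top\mathbf f_{ab}=\mathbf e_a-\mathbf e_b$ for all $a,b$.*
3. *$\rho(a,b)/\alpha\le\|\mathbf f_{ab}\|_2\le\|\mathbf f_{ab}\|_1\le\alpha\rho(a,b)$ for all $a,b$.*

**Proof** Let $h_i=2^i/(3\beta)$ for $i=0,\dots,I$, where $I$ is the first index with $h_I>n\Delta$. At scale $i$, give edge $e$ the length

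$$\frac{h_i}{n}\min\{\lfloor nu_e/h_i\rfloor,\ 2\beta n\}.$$

This is at most $u_e$, and it is zero when $h_i>nu_e$. Apply (A), in units of $h_i/n$, to obtain vectors $\mathbf y^i_a$. For $\theta$ uniform in $[0,1)$, define

$$\mathrm{cell}_i(a,\theta)=\lfloor\mathbf y_a^i/h_i+\theta\mathbf 1\rfloor\in\mathbb Z^k.$$

We say that $a$ *visits* the values taken by this function of $\theta$.

Suppose that $a$ and $b$ visit a common cell at scale $i$. Then $\|\mathbf y^i_a-\mathbf y^i_b\|_\infty<2h_i$, so they are joined by a simple path of modified length less than $2\beta h_i$. No edge of this path reaches the cap, and rounding shortened each edge by less than $h_i/n$. Hence

$$\rho(a,b)<3\beta h_i.\tag{3}$$

For each visited cell $v$ at scale $i$, choose one visitor $\mathrm{rep}_i(v)$. By (3), a cell at scale $0$ has only one visitor. At scale $I$ all lengths vanish, so $\mathrm{cell}_I(a,\theta)$ does not depend on $a$.

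The rows are indexed by triples $\ell=(i,v,v')$ with $i<I$. Put $d_\ell=9\beta\kappa h_i$ and

$$R_{\ell a}=d_\ell\Pr_\theta\big[\mathrm{cell}_i(a,\theta)=v,\ \mathrm{cell}_{i+1}(a,\theta)=v'\big].$$

Keep only the nonzero rows, and let $c_\ell=\mathrm{rep}_i(v)$ and $c'_\ell=\mathrm{rep}_{i+1}(v')$. Each coordinate of a cell jumps at most once as $\theta$ varies. Thus a column has at most $2k+1$ nonzero entries per scale. The entries and row indices are found by sorting, and all scales are treated in parallel. This gives the stated size and cost.

For each row, some object visits both $v$ and $v'$. By (3), $\rho(c_\ell,c'_\ell)<9\beta h_i$, which is property 1. Next, by telescoping,

$$\mathbf S^\top\mathbf R\mathbf e_a=\mathbb E_\theta\sum_{i<I}\big(\mathbf e_{\mathrm{rep}_i(\mathrm{cell}_i(a,\theta))}-\mathbf e_{\mathrm{rep}_{i+1}(\mathrm{cell}_{i+1}(a,\theta))}\big)$$

equals $\mathbf e_a$ minus a vector independent of $a$. This proves property 2.

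Now let $e=ab$ be an edge. The probability that $\mathrm{cell}_i(a,\theta)\ne\mathrm{cell}_i(b,\theta)$ is at most $\|\mathbf y_a^i-\mathbf y_b^i\|_1/h_i\le u_e/h_i$, and it is zero when $h_i>nu_e$. So the rows of scale $i$ contribute at most $18\beta\kappa\min\{h_i,3u_e/2\}$ to $\|\mathbf f_{ab}\|_1$, and nothing when $h_i>nu_e$. Summing over the scales,

$$\|\mathbf f_{ab}\|_1\le18\beta\kappa u_e\big(2+\tfrac32(\log_2n+1)\big)\le90\beta\kappa u_e\log_2n.$$

Adding along a shortest path gives the upper bound for every pair.

Finally, for $a\ne b$, take the largest $i$ with $3\beta h_i\le\rho(a,b)$. Then $0\le i<I$ and $h_i>\rho(a,b)/(6\beta)$. By (3), columns $a$ and $b$ have disjoint supports at this scale. There, column $a$ has at most $2k+1$ nonzero entries, with sum $9\beta\kappa h_i\ge\rho(a,b)$. Hence $\|\mathbf f_{ab}\|_2\ge\rho(a,b)/\sqrt{2k+1}$. Take $\alpha=\max\{90\beta\kappa\log_2n,\sqrt{2k+1}\}$. ∎

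Our new parameter domain is

$$\mathcal G=\{\mathbf G\succeq0:\ G_{\ell\ell}\le1\text{ for all }\ell\}.$$

If $\mathbf W$ satisfies the upper bounds in (1), then $\mathbf G=\mathbf S\mathbf W\mathbf S^\top$ lies in $\mathcal G$ by property 1. By property 2, $\mathbf R^\top\mathbf G\mathbf R$ has the same distances as $\mathbf W$. In the other direction, the Cauchy–Schwarz inequality gives

$$\mathbf f\mathbf f^\top\preceq\|\mathbf f\|_1\,\mathrm{diag}(|\mathbf f|),\tag{4}$$

and the right side has trace $\|\mathbf f\|_1^2$. So every $\mathbf G\in\mathcal G$ satisfies $\mathrm{tr}(\mathbf R^\top\mathbf G\mathbf R\,\mathbf X_e)\le\alpha^2u_e^2$.

## 3 On-line Learning under Diagonal Constraints

In this section we build the weak learner, which minimizes a linear function over $\mathcal G$. The method is close to [4, 6, 14]. We give the proof because we need an explicit dual solution, and because our matrix is available only through multiplication.

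For symmetric $d\times d$ loss matrices $\mathbf C_1,\mathbf C_2,\dots$, the MEG update [25] with learning rate $\eta$ is

$$\mathbf W_t=\frac1{Z_t}\exp\Big(-\eta\sum_{t'<t}\mathbf C_{t'}\Big),\tag{5}$$

where $Z_t$ makes the trace one. A bar denotes an average over the trials $t=1,\dots,T$.

### 3.1 Relative Loss Bound and Duality Gap

We first recall the standard bound for linear losses [25, 4].

**Lemma 3.1** *If $\|\mathbf C_t\|\le b$ for all $t$ and $\eta b\le1$, then*

$$\frac1T\sum_{t=1}^T\mathrm{tr}(\mathbf W_t\mathbf C_t)\le\lambda_{\min}(\bar{\mathbf C})+\eta b^2+\frac{\ln d}{\eta T}.$$

**Proof** The Golden–Thompson inequality and $e^{-x}\le1-x+x^2$ for $|x|\le1$ give

$$Z_{t+1}\le Z_t\,\mathrm{tr}(\mathbf W_te^{-\eta\mathbf C_t})\le Z_t\exp\big(-\eta\,\mathrm{tr}(\mathbf W_t\mathbf C_t)+\eta^2b^2\big).$$

Combine this with $Z_1=d$ and $Z_{T+1}\ge\exp(-\eta T\lambda_{\min}(\bar{\mathbf C}))$. ∎

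**Lemma 3.2** *Let $\mathbf A$ be a symmetric $r\times r$ matrix, and let $\mathbf D\ne0$ be a given diagonal matrix with $-\mathbf D\preceq\mathbf A\preceq\mathbf D$. Let $0<\delta,\zeta\le1/2$ and $p=\mathrm{poly}(\log(r/\zeta)/\delta)$. With probability at least $1-\zeta$, one can find vectors $\mathbf g_1,\dots,\mathbf g_r$ of dimension at most $p$, with Gram matrix $\mathbf G\in\mathcal G$, and a vector $\mathbf z\ge0$ such that*

$$\mathbf A+\mathrm{diag}(\mathbf z)\succeq0,\qquad\mathrm{tr}(\mathbf A\mathbf G)+\sum_\ell z_\ell\le4\delta\,\mathrm{tr}(\mathbf D).\tag{6}$$

*This takes $p$ multiplications of a vector by $\mathbf A$, and further operations of work $rp$ and depth $p$.*

**Proof** If $D_{\ell\ell}=0$, then row $\ell$ of $\mathbf A$ is zero. We set $\mathbf g_\ell=0$ and $z_\ell=0$ and discard that coordinate. Put $\pi_\ell=D_{\ell\ell}/\mathrm{tr}(\mathbf D)$. Let $\mathbf B$ be $\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, extended by a zero row and column with index $0$. Then $\|\mathbf B\|\le1$.

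Run (5) with $\eta=\delta^3/4$ and $T=\lceil4\delta^{-4}\ln(r+1)\rceil$. In trial $t$, compute a matrix $\mathbf Y_t$ with few columns such that $\hat{\mathbf W}_t=\mathbf Y_t\mathbf Y_t^\top$ has trace one and

$$\sum_\ell\big|[\hat{\mathbf W}_t-\mathbf W_t]_{\ell\ell}\big|\le\delta^2/2,\qquad\big|\mathrm{tr}(\mathbf B(\hat{\mathbf W}_t-\mathbf W_t))\big|\le\delta/2.\tag{7}$$

Section 3.2 shows how to do this. For $\ell\ge1$, let $\chi_{t\ell}$ be one if $[\hat{\mathbf W}_t]_{\ell\ell}>\pi_\ell$ and zero otherwise. Put $\chi_{t0}=\pi_0=0$, and use the loss matrix

$$\mathbf C_t=\mathbf B+\delta^{-1}\mathrm{diag}(\boldsymbol\chi_t).$$

Its norm is at most $2/\delta$, and (7) gives $|\mathrm{tr}(\mathbf C_t(\hat{\mathbf W}_t-\mathbf W_t))|\le\delta$. Define

$$\nu_t=\sum_{\ell\ge1}\big([\hat{\mathbf W}_t]_{\ell\ell}-\pi_\ell\big)_+,\qquad F_t=\mathrm{tr}(\mathbf B\hat{\mathbf W}_t)+\nu_t/\delta.$$

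Then $\mathrm{tr}(\mathbf C_t\hat{\mathbf W}_t)=F_t+\boldsymbol\chi_t\cdot\boldsymbol\pi/\delta$. By Lemma 3.1,

$$\lambda:=\bar F+\bar{\boldsymbol\chi}\cdot\boldsymbol\pi/\delta-3\delta\ \le\ \lambda_{\min}(\bar{\mathbf C})\ \le\ 0,$$

where the last inequality holds because $\bar C_{00}=0$. Set $z_\ell=D_{\ell\ell}(\bar\chi_\ell/\delta-\lambda)\ge0$. From $\bar{\mathbf C}\succeq\lambda\mathbf I$ we get $\mathbf A+\mathrm{diag}(\mathbf z)\succeq0$. Moreover,

$$\sum_\ell z_\ell=(3\delta-\bar F)\,\mathrm{tr}(\mathbf D).$$

Choose a trial with $F_t\le\bar F$, and let $\mathbf y_\ell$ be the rows of $\mathbf Y=\mathbf Y_t$. For $\ell\ge1$, put $\mathbf g_\ell=\mathbf y_\ell/\max\{\|\mathbf y_\ell\|,\sqrt{\pi_\ell}\}$. Let $\mathbf Y'$ have rows $\sqrt{\pi_\ell}\,\mathbf g_\ell$, with row $0$ unchanged. Then $\|\mathbf Y'\|_F\le\|\mathbf Y\|_F=1$ and

$$\|\mathbf Y-\mathbf Y'\|_F^2=\sum_{\ell\ge1}(\|\mathbf y_\ell\|-\sqrt{\pi_\ell})_+^2\le\nu_t.$$

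It follows that

$$\frac{\mathrm{tr}(\mathbf A\mathbf G)}{\mathrm{tr}(\mathbf D)}=\mathrm{tr}(\mathbf B\mathbf Y'\mathbf Y'^\top)\le\mathrm{tr}(\mathbf B\hat{\mathbf W}_t)+2\sqrt{\nu_t}\le F_t+\delta\le\bar F+\delta.$$

Adding the expression for $\sum_\ell z_\ell$ gives (6). ∎

### 3.2 Sketched MEG Update

It remains to obtain (7) at the stated cost. As in [4], we never form the matrix exponential. Let $\boldsymbol\Gamma$ have $k'$ columns and independent $N(0,1/k')$ entries. For a fixed $\mathbf M\succeq0$ and $0<\xi\le1/2$,

$$\Pr\big[\,|\mathrm{tr}(\boldsymbol\Gamma^\top\mathbf M\boldsymbol\Gamma)-\mathrm{tr}(\mathbf M)|>\xi\,\mathrm{tr}(\mathbf M)\big]\le2e^{-k'\xi^2/8}.\tag{8}$$

Indeed, the normalized quadratic form is a convex combination of variables $\chi^2_{k'}/k'$. By Jensen's inequality it obeys the Chernoff bound for one such variable.

Take $\xi=\delta^2/20$ and $\mathbf H=\eta\sum_{t'<t}\mathbf C_{t'}$, so that $\|\mathbf H\|\le2\eta T/\delta$. A Taylor polynomial $\mathbf P$ of $e^{-\mathbf H/2}$ of degree $O(\eta T/\delta+\log(1/\xi))$ satisfies

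$$(1-\xi)e^{-\mathbf H}\preceq\mathbf P^2\preceq(1+\xi)e^{-\mathbf H}.$$

Draw a fresh $\boldsymbol\Gamma$ and put $\mathbf Y_t=\mathbf P\boldsymbol\Gamma/\|\mathbf P\boldsymbol\Gamma\|_F$. Apply (8) to $\mathbf P\mathbf M\mathbf P$, where $\mathbf M$ is $\mathbf I+\mathbf B$ or one of the matrices $\mathbf e_\ell\mathbf e_\ell^\top$. The latter also control the normalization. For each such $\mathbf M$ we get

$$\Big(\frac{1-\xi}{1+\xi}\Big)^2\mathrm{tr}(\mathbf M\mathbf W_t)\le\mathrm{tr}(\mathbf M\hat{\mathbf W}_t)\le\Big(\frac{1+\xi}{1-\xi}\Big)^2\mathrm{tr}(\mathbf M\mathbf W_t).$$

Both factors are within $5\xi$ of one, so the two errors in (7) are at most $5\xi$ and $10\xi$. With $k'=O(\xi^{-2}\log(rT/\zeta))$, this holds in all trials with probability at least $1-\zeta$. Since $\mathbf H$ is a multiple of $\mathbf B$ plus a diagonal matrix, multiplying by it takes one multiplication by $\mathbf A$. The cost in Lemma 3.2 follows.

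## 4 Kernel Learning and *MultiscaleBoost*

We now state the main result.

**Theorem 4.1** *Given an instance of (1) and $0<\varepsilon<1$, a randomized algorithm with $s\cdot\mathrm{poly}(\log s/\varepsilon)$ operations returns, with high probability, one of the following:*

- *points in dimension $O(\varepsilon^{-2}\log s)$ whose Gram matrix $\mathbf W$ satisfies $\mathrm{tr}(\mathbf W\mathbf X_e)\le u_e^2$ for all $e$, and $\mathrm{tr}(\mathbf W\mathbf L_j)\ge1-\varepsilon$ for all $j$;*
- *a certificate of infeasibility (2).*

*The points, or the decision that (1) is infeasible, are obtained in parallel depth $\mathrm{poly}(\log s/\varepsilon)$.*

We first treat lower bounds that are dominated by diagonal matrices of small trace, and then remove this assumption.

### 4.1 Boosting with Bounded Constraints

In this subsection, the $\mathbf L_j$ may be arbitrary positive semidefinite matrices with $\mathbf L_j\mathbf 1=0$. Assume that we know diagonal matrices $\mathbf D_j$ and a number $\omega\ge\alpha^2$ with

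$$\mathbf R\mathbf L_j\mathbf R^\top\preceq\mathbf D_j,\qquad\mathrm{tr}(\mathbf D_j)\le\omega.\tag{9}$$

By (4), each $\mathbf R\mathbf X_e\mathbf R^\top/u_e^2$ is dominated in the same way by a diagonal matrix $\mathbf D_e$.

Let $i$ range over all $d=|E|+J$ constraints. Put $(\mathbf Q_i,b_i)=(\mathbf X_e/u_e^2,1)$ for an edge and $(\mathbf Q_i,b_i)=(-\mathbf L_j,-1)$ for a lower bound. With $\mathbf M_i=\mathbf R\mathbf Q_i\mathbf R^\top$, the constraints on $\mathbf G$ read $\mathrm{tr}(\mathbf M_i\mathbf G)\le b_i$.

*MultiscaleBoost* uses $\eta=\varepsilon/(32\omega^2)$ and $T=\lceil256\omega^2\varepsilon^{-2}\ln(d+1)\rceil$. Round $t$ has three steps.

1. Form the distribution $p_{ti}\propto\exp\big(\eta\sum_{t'<t}(\mathrm{tr}(\mathbf M_i\mathbf G_{t'})-b_i)\big)$ on the constraints.
2. Apply Lemma 3.2 to $\mathbf A=\sum_ip_{ti}\mathbf M_i$ and $\mathbf D=\sum_ip_{ti}\mathbf D_i$ with $\delta=\varepsilon/(16\omega)$, obtaining $\mathbf G_t$ and $\mathbf z$.
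3. If $\sum_ip_{ti}b_i+\sum_\ell z_\ell<0$, stop and report infeasibility.

If all rounds are completed, the output is $\bar{\mathbf G}$.

**Lemma 4.2** *Assume (9), the conclusions of Lemma 2.1, and that all calls to Lemma 3.2 succeed. If MultiscaleBoost completes its rounds, then $\mathrm{tr}(\mathbf M_i\bar{\mathbf G})\le b_i+\varepsilon/2$ for every $i$. If it stops, a certificate (2) can be computed in expected time $s\cdot$polylog.*

**Proof** In a round that does not stop, (6) gives

$$\sum_ip_{ti}\big(b_i-\mathrm{tr}(\mathbf M_i\mathbf G_t)\big)\ge\sum_ip_{ti}b_i+\sum_\ell z_\ell-4\delta\omega\ge-\varepsilon/4.$$

The distributions are the MEG iterates for the diagonal losses with entries $b_i-\mathrm{tr}(\mathbf M_i\mathbf G_t)$. These entries are at most $2\omega$ in absolute value, because $|\mathrm{tr}(\mathbf M_i\mathbf G_t)|\le\mathrm{tr}(\mathbf D_i\mathbf G_t)\le\omega$. Lemma 3.1 yields

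$$-\varepsilon/4\le\min_i\big(b_i-\mathrm{tr}(\mathbf M_i\bar{\mathbf G})\big)+\varepsilon/8+\varepsilon/8,$$

which is the first claim.

Suppose that the algorithm stops with distribution $\mathbf p$. By property 2 of Lemma 2.1, $\mathbf S^\top\mathbf R$ is the identity on vectors orthogonal to $\mathbf 1$. Hence $\mathbf S^\top\mathbf M_i\mathbf S=\mathbf Q_i$. Multiplying the first inequality of (6) by $\mathbf S^\top$ and $\mathbf S$ gives

$$\sum_e\frac{p_e}{u_e^2}\mathbf X_e+\sum_\ell\frac{z_\ell}{d_\ell^2}\mathbf X_{c_\ell c'_\ell}\succeq\sum_jp_j\mathbf L_j.$$

By (B) and property 1, the objects $c_\ell$ and $c'_\ell$ are joined by a tree path $\Pi_\ell$ of length at most $d_\ell$. Cauchy–Schwarz along this path gives $\mathbf X_{c_\ell c'_\ell}\preceq d_\ell\sum_{e\in\Pi_\ell}\mathbf X_e/u_e$. Thus the weights

$$v_j=p_j,\qquad w_e=\frac{p_e}{u_e^2}+\frac1{u_e}\sum_{\ell:\,e\in\Pi_\ell}\frac{z_\ell}{d_\ell}$$

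satisfy the matrix inequality in (2). By the stopping rule,

$$\sum_ew_eu_e^2\le\sum_ep_e+\sum_\ell z_\ell<\sum_jp_j.$$

To compute the weights, place $z_\ell/d_\ell$ at both ends of $\Pi_\ell$ and $-2z_\ell/d_\ell$ at their lowest common ancestor. Then take subtree sums in each tree. ∎

### 4.2 Arbitrary Lower Bounds

A lower bound in (1) can violate (9) badly, but only if it asks for distances far smaller than the upper bounds allow. One small correction satisfies all such constraints at once.

**Proof of Theorem 4.1** Call a lower bound *slack* if $\mathrm{tr}(\mathbf R\mathbf L_j\mathbf R^\top)\ge2\alpha^2/\varepsilon$. If $\mathbf L_j=\sum c_{ab}\mathbf X_{ab}$ is not slack, apply (4) to each term to define $\mathbf D_j$. By property 3 of Lemma 2.1,

$$\mathrm{tr}(\mathbf D_j)=\sum c_{ab}\|\mathbf f_{ab}\|_1^2\le\alpha^4\sum c_{ab}\|\mathbf f_{ab}\|_2^2\le2\alpha^6/\varepsilon.$$

Run MultiscaleBoost without the slack constraints, with $\omega=2\alpha^6/\varepsilon$. A certificate for this subsystem is also a certificate for (1). If there is none, put

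$$\mathbf G=\bar{\mathbf G}+\frac{\varepsilon}{2\alpha^2}\mathbf I,\qquad\mathbf W=\mathbf R^\top\mathbf G\mathbf R.$$

The added term satisfies every slack constraint by itself. It raises $\mathrm{tr}(\mathbf W\mathbf X_e)$ by at most $\varepsilon u_e^2/2$. So Lemma 4.2 gives $\mathrm{tr}(\mathbf W\mathbf X_e)\le(1+\varepsilon)u_e^2$ and $\mathrm{tr}(\mathbf W\mathbf L_j)\ge1-\varepsilon$ for all $e$ and $j$.

We have $\mathbf G=\boldsymbol\Phi\boldsymbol\Phi^\top$, where $\boldsymbol\Phi$ consists of the scaled factors of the $\mathbf G_t$ and a multiple of the identity. Take a Gaussian $\boldsymbol\Gamma$ with $O(\varepsilon^{-2}\log s)$ columns, and return the rows of $\mathbf R^\top(\boldsymbol\Phi\boldsymbol\Gamma)/(1+\varepsilon)$. For $\varepsilon\le1/2$, (8) shows that with high probability the projection changes every constraint value by a factor within $1\pm\varepsilon$. The returned points therefore satisfy the upper bounds exactly. Their lower bound values are at least $(1-\varepsilon)^2/(1+\varepsilon)^2\ge1-4\varepsilon$. Running the procedure with $\varepsilon/4$ gives the stated accuracy.

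There are $\mathrm{poly}(\log s/\varepsilon)$ rounds, and we take $\zeta=s^{-c}/T$ in each. Forming $\mathbf D$, multiplying by $\mathbf A$, and evaluating all constraints on one column of a factor each take $s\cdot$polylog work and polylog depth. Restarting slow runs of (B) turns its expected time into a high probability bound. The claimed work and depth follow. ∎

### 4.3 Relation to DefiniteBoost

DefiniteBoost [25] applies the MEG update to the kernel itself and treats the most violated constraint in each step. Here the update acts on a density matrix over the multiscale coordinates, and one step treats all violated diagonal constraints. The normalization $\mathbf D$ changes with the weights of the outer loop. This is why no single trace has to serve both the shortest and the longest distances.

We solve the feasibility problem, and do not claim that the output minimizes the von Neumann divergence from an initial kernel. If a positive definite kernel is required, adding $(\varepsilon/2)\mathbf I$ changes each upper bound value by at most $\varepsilon u_e^2$.

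## 5 Applications to Learning Kernels

**Fitting distances with least distortion** Suppose that measured values $u_e$ are the distances of some Euclidean configuration, in any dimension. Taking $\mathbf L_e=\mathbf X_e/u_e^2$, Theorem 4.1 reproduces all of them to relative error $\varepsilon$.

If the data are not Euclidean, one can ask for the best fit. The *distortion* of a map from a metric $\rho$ into Euclidean space is the largest ratio $\|\mathbf x_a-\mathbf x_b\|/\rho(a,b)$ divided by the smallest. Let $c_2(\rho)$ be the least possible distortion. It is always $O(\log n)$ [5].

**Corollary 5.1** *Given the table of a metric $\rho$ on $n$ points, with distances in $[1,\Delta]$, one can find with high probability an embedding of distortion at most $(1+\varepsilon)c_2(\rho)$. The work and depth are those of Theorem 4.1 with $N=O(n^2)$.*

**Proof** For a guess $\mu$, impose $\rho(a,b)/\mu\le\|\mathbf x_a-\mathbf x_b\|\le\rho(a,b)$ on all pairs. Try the powers of $1+\varepsilon$ up to $O(\log n)$. No certificate exists when $\mu\ge c_2(\rho)$. So the smallest guess that returns points is at most $(1+\varepsilon)c_2(\rho)$, and these points have distortion at most $\mu/\sqrt{1-\varepsilon}$. Rescale $\varepsilon$. ∎

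**Unfolding and fastest mixing** Next consider the dual pair

$$\max_{\mathbf W\succeq0}\big\{\mathrm{tr}(\mathbf W\mathbf C):\mathrm{tr}(\mathbf W\mathbf X_e)\le u_e^2\ \ \forall e\big\},\qquad\min_{\mathbf w\ge0}\Big\{\sum_ew_eu_e^2:\sum_ew_e\mathbf X_e\succeq\mathbf C\Big\}.\tag{10}$$

For $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^\top/n$, the first problem is maximum variance unfolding with inequality constraints. After scaling, the second is the problem of maximizing the spectral gap of a Markov process under a budget on its rates [23]. The target $\mathbf C$ need not be a nonnegative combination of the $\mathbf X_{ab}$.

**Theorem 5.2** *Let $\mathbf C\succeq0$ be nonzero with $\mathbf C\mathbf 1=0$, and let $N=n+|E|$. With high probability, one can find feasible solutions of both problems in (10) whose values are within a factor $1+\varepsilon$. This takes $\mathrm{poly}(\log s/\varepsilon)$ multiplications of a vector by $\mathbf C$, and $s\cdot\mathrm{poly}(\log s/\varepsilon)$ other operations.*

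**Proof** Put $\mathbf M=\mathbf R\mathbf C\mathbf R^\top$, so that $\mathbf S^\top\mathbf M\mathbf S=\mathbf C$. Using (8), find a number between $\mathrm{tr}(\mathbf M)$ and $3\,\mathrm{tr}(\mathbf M)$. Let $\mathbf D$ be that multiple of the identity. Then $\mathbf D\succeq\mathbf M$.

Apply Lemma 3.2 with $\mathbf A=-\mathbf M$ and $\delta=1/16$. It gives $\mathrm{diag}(\mathbf z)\succeq\mathbf M$ and

$$\sum_\ell z_\ell\le\mathrm{tr}(\mathbf M\mathbf G)+\mathrm{tr}(\mathbf D)/4.$$

If $\mathrm{tr}(\mathbf M\mathbf G)<\mathrm{tr}(\mathbf D)/4$, replace $\mathbf D$ by $\mathrm{diag}(\mathbf z)$ and repeat. Each repetition halves the trace, which cannot fall below $\mathrm{tr}(\mathbf M)$. So after $O(\log(2r))$ calls we have $\mathrm{tr}(\mathbf M\mathbf G)\ge\mathrm{tr}(\mathbf D)/4$.

The kernel $\mathbf R^\top\mathbf G\mathbf R/\alpha^2$ is feasible. Also, every feasible $\mathbf W$ has $\mathrm{tr}(\mathbf W\mathbf C)=\mathrm{tr}(\mathbf M\mathbf S\mathbf W\mathbf S^\top)\le\mathrm{tr}(\mathbf D)$. Hence the maximum in (10) lies between $\mathrm{tr}(\mathbf D)/(4\alpha^2)$ and $\mathrm{tr}(\mathbf D)$.

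Assume $\varepsilon\le1/8$. Let $\mu$ increase by factors $1+\varepsilon$, from $\mathrm{tr}(\mathbf D)/(4\alpha^2)$ until it exceeds $2\,\mathrm{tr}(\mathbf D)$. The single lower bound $\mathbf L_1=\mathbf C/\mu$ satisfies (9) with $\mathbf D_1=\mathbf D/\mu$ and $\omega=4\alpha^2$. Run MultiscaleBoost, then project and rescale as in Section 4.2. Each run gives either a feasible kernel of value at least $(1-4\varepsilon)\mu$ or a certificate. Multiplying the edge weights of a certificate by $\mu/v_1$ gives a feasible $\mathbf w$ of cost less than $\mu$.

The first run must give a kernel and the last a certificate. So some run that gives a kernel is followed by one that gives a certificate. Their values are within a factor $(1+\varepsilon)/(1-4\varepsilon)$. Replace $\varepsilon$ by $\varepsilon/10$. ∎

**Graph metrics without the distance table** When $\rho$ is the path metric of a sparse graph, the table in Corollary 5.1 is much larger than the input. At the price of a constant factor, we can avoid it. We sample violated constraints in the manner of Clarkson [7], and locate them with the hash functions of [8].

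**Theorem 5.3** *For every fixed $\delta\in(0,1)$ there is a constant $K_\delta$ with the following property. Given a connected graph with $m$ edges and lengths in $[1,n^{O(1)}]$, one can find with high probability, in time $O(mn^\delta)$, a Euclidean embedding of its path metric with distortion at most $K_\delta\,c_2(\rho)$.*

**Proof** Put $\gamma=\delta/5$. Constants may depend on $\gamma$, and we may assume that $n$ is large. By (B) with $q=\lceil1/\gamma\rceil$, we can evaluate in constant time a symmetric estimate with $\rho\le\tilde\rho\le\sigma\rho$, where $\sigma=2q$.

Fix a guess $1\le\mu\le O(\log n)$ and put $\theta_0=1/(4\sigma\mu)$. For a map $\mathbf x$, let $\mathrm{Bad}(\mathbf x,\theta)$ be the set of unordered pairs with $\|\mathbf x_a-\mathbf x_b\|<\theta\rho(a,b)$.

*Fitting a sample.* Given a nonempty list of pairs, draw $\lceil n^{1+4\gamma}\rceil$ entries independently and uniformly. Apply Theorem 4.1 with $\varepsilon=1/2$ to the edges and the lower bounds $\|\mathbf x_a-\mathbf x_b\|\ge4\theta_0\tilde\rho(a,b)$ on the sampled pairs with $a\ne b$. This instance is feasible if $\mu\ge c_2(\rho)$. A returned map $\mathbf x'$ has dimension $O(\log n)$, expands no distance, and has distances at least $2\theta_0\tilde\rho$ on the sample.

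We claim that, with high probability, at most a fraction $n^{-3\gamma}$ of the list lies in $\mathrm{Bad}(\mathbf x',\theta_0)$. Translate one point to the origin, and round the coordinates so that each distance changes by at most $\theta_0/2$. There are $\exp(O(n\log^2n))$ possible rounded maps. The rounded distances are at least $\frac32\theta_0\tilde\rho$ on the sample, and less than this on $\mathrm{Bad}(\mathbf x',\theta_0)$. If a fixed rounded map falls below this threshold on more than a fraction $n^{-3\gamma}$ of the list, the sample misses all those entries with probability at most $\exp(-n^{1+\gamma})$. A union bound proves the claim.

*Listing the bad pairs.* There is a constant $K\ge1$ with the following property. Given $\mathbf x$ of dimension $O(\log n)$ and $\theta>0$, we can build in time $n^{1+\gamma}\cdot$polylog an implicit list that, with high probability, contains $\mathrm{Bad}(\mathbf x,\theta/K)$ and has at most $n^{2\gamma}|\mathrm{Bad}(\mathbf x,\theta)|$ entries.

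To build it, consider each $h=1,2,4,\dots\le n\Delta$ and put $w=\theta h/(4\sigma)$. Partition the objects by the values of $\lceil c\log_2n\rceil$ independent functions $\lfloor(\mathbf g\cdot\mathbf x_a+\xi)/w\rfloor$. Here $\mathbf g$ is standard Gaussian, $\xi$ is uniform in $[0,w)$, and $c$ is a large constant.

Two points at distance at least $2w$ agree on one function with probability less than $1/2$. So with high probability every part has diameter less than $2w$. A pair in $\mathrm{Bad}(\mathbf x,\theta/K)$ with $h\le\rho(a,b)<2h$ is separated by one function with probability at most $8\sigma/K$. For large $K$, it stays in one part with probability at least $n^{-\gamma}$. We take $O(n^\gamma\log n)$ independent partitions, so that with high probability every such pair shares a part in one of them.

For a part $P$ and $o\in P$, let $F(o)=\{v\in P:\tilde\rho(o,v)\ge h/2\}$. Every pair $\{o,v\}$ with $v\in F(o)$ lies in $\mathrm{Bad}(\mathbf x,\theta)$, since $\theta\rho(o,v)\ge2w$. Try $O(\log n)$ random choices of $o$, keep the smallest $F(o)$, and put the product $F(o)\times P$ on the list.

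By the triangle inequality, this product contains every pair of $P$ with $\rho(a,b)\ge h$, in at least one order. By Markov's inequality, with high probability its size is at most $2\sum_{o\in P}|F(o)|$. This is at most four times the number of pairs of $\mathrm{Bad}(\mathbf x,\theta)$ inside $P$. Summing over parts, partitions and values of $h$ gives the size bound. The list is stored as products, so a uniform entry can be drawn in logarithmic time.

*Iteration.* Start with $\mathbf x^{(0)}=0$, and put $\theta_i=\theta_0/K^i$. Build the list for $(\mathbf x^{(i)},\theta_i)$, fit a sample from it, and append the coordinates of the result $\mathbf x'$ to obtain $\mathbf x^{(i+1)}$. If the list is empty, append nothing. Every pair in $\mathrm{Bad}(\mathbf x^{(i+1)},\theta_{i+1})$ is on the list and lies in $\mathrm{Bad}(\mathbf x',\theta_0)$. Therefore

$$|\mathrm{Bad}(\mathbf x^{(i+1)},\theta_{i+1})|\le n^{-\gamma}\,|\mathrm{Bad}(\mathbf x^{(i)},\theta_i)|.$$

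After $T=\lceil2/\gamma\rceil$ rounds no bad pair remains. The map expands distances by at most $\sqrt T$, so its distortion is at most $4\sigma K^T\sqrt T\,\mu$.

Try $\mu=1,2,4,\dots$, and keep the first guess for which no run reports infeasibility. It is at most $2c_2(\rho)$. The total time is $(mn^\gamma+n^{1+4\gamma})\cdot\text{polylog}=O(mn^\delta)$. ∎

For sparse graphs, computing all distances and applying Corollary 5.1 gives a factor $1+\varepsilon$ in nearly quadratic time. Our last result shows that this time is essentially necessary for estimating the distortion so closely. It adapts the diameter reduction of [20].

**Proposition 5.4** *Assume the Strong Exponential Time Hypothesis for randomized algorithms. For no $\delta>0$ can one distinguish $c_2(\rho)\le2$ from $c_2(\rho)>2.004$ in time $O(m^{2-\delta})$ on unweighted graphs with $m$ edges.*

**Proof** Let $A$ and $B$ be sets of $n$ vectors in $\{0,1\}^{c\log n}$. Under the hypothesis, no algorithm decides for every constant $c$, in time $O(n^{2-\delta'})$ with a fixed $\delta'>0$, whether some $a\in A$ and $b\in B$ are orthogonal [27].

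Build a graph on $A$, $B$, the set $C$ of coordinates, and two further sets $U,V$ of 1000 vertices each. Join each vector to the coordinates in its support. Join all of $U$ to all of $A\cup C\cup V$, and all of $V$ to all of $B\cup C$. There are $O(n\log n)$ edges.

If there is no orthogonal pair, the diameter is two, and a regular simplex has distortion two. Otherwise $\rho(a,b)=3$ for some $a\in A$ and $b\in B$. Consider an embedding that expands no distance and contracts by at most $\mu$.

The points of $U$ are at mutual distance at least $2/\mu$. Their mean squared distance from their centroid is therefore at least $1.998/\mu^2$, and the same holds for $V$. Averaging over edges shows that $\mathbf x_a$ is within $\sqrt{1-1.998/\mu^2}$ of the centroid of $U$, and likewise for $\mathbf x_b$ and $V$. It also shows that the two centroids are within $\sqrt{1-3.996/\mu^2}$ of each other. Since $\|\mathbf x_a-\mathbf x_b\|\ge3/\mu$,

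$$3\le2\sqrt{\mu^2-1.998}+\sqrt{\mu^2-3.996}.$$

The right side increases with $\mu$ and is less than $2.99$ at $\mu=2.004$. ∎

## 6 Conclusion

We showed that a kernel can be fitted to distance bounds, with small relative error on each, in nearly linear time and polylogarithmic depth. The von Neumann regret bound is used unchanged. The gain comes from applying it in multiscale coordinates, where the feasible kernels are covered by matrices with bounded diagonal.

The powers of $\log s$ and $1/\varepsilon$ in our analysis are large, and we have not optimized them. The method also relies on the upper bounds defining a metric. It does not treat upper bounds on sums of distances, or general covering programs.
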